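# The Sample Complexity of Learning Gaussian Latent Factor Causal Models with Random Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to recover the graph of a linear Gaussian latent factor causal model (LFCM) of bounded degree, when its parameters are independent and uniform on sufficiently wide bounded ranges that stay away from zero. For the class defined by Squires et al. (2022), the answer is $\Theta(p^2)$, where $p$ is the number of observed variables. We then determine how much stronger structural assumptions can help. Suppose that clusters have at least $m\ge3$ nodes and that each connection between clusters is carried by at least $r$ nodes, where $2\le r\le m$. The optimal sample size is then $p^{2/\kappa}$, up to a factor $O(\log p)$, where $\kappa=\min\{m-1,r,\binom r2\}$. The logarithm is absent when $\kappa<m-1$. In particular, $o(p)$ samples suffice exactly when $m\ge4$ and $r\ge3$. The lower bounds apply to every estimator and come from pairs of different LFCMs with the same distribution. One such pair satisfies all the faithfulness assumptions of the original consistency theorem.

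## 1. Introduction

Latent factor causal models were introduced by Squires, Yun, Nichani, Agrawal and Uhler (2022) as models of gene regulation. Observed variables form clusters, each with one latent parent, and observed variables may in turn cause the latent parents of other clusters. Their method for learning these models uses two redundancy conditions. Each cluster has at least three nodes (the *triple-child* assumption), and each connection between clusters is carried by at least two nodes (the *double-parent* assumption).

Their analysis keeps the graph fixed while the sample size grows. In genomics, however, variables often outnumber samples, and near violations of faithfulness then matter. Remark 1 of their paper suggests that LFCMs are well protected, because only one of many tetrads needs to be far from zero. It leaves open how large the set of near violations is and what statistical benefit follows.

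**Contributions.** We answer the statistical question for bounded degree and random parameters. In Section 2, we replace the numbers three and two by $m$ and $r$ and state our main theorem, which gives the following rates.

| Assumptions | Optimal sample size |
|---|---|
| $r=2$, $m\ge3$ (includes the original class) | $\Theta(p^2)$ |
| $3\le r\le m-2$ | $\Theta(p^{2/r})$ |
| $r\ge3$, $r\in\{m-1,m\}$ | $p^{2/(m-1)}$, up to a factor $O(\log p)$ |

In Section 3, we construct the pairs of LFCMs behind the lower bounds. They show that the original consistency theorem needs an additional genericity condition. They also show that the tetrads in its faithfulness assumptions can all be multiples of one polynomial, so the protection suggested in Remark 1 can be absent. In Section 4, we give an algorithm that attains the optimal exponent. It obtains this protection by testing sets of $m$ nodes together.

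### 1.1 Related Work

**Learning causal models with latent variables.** Silva et al. (2006) and Kummerfeld and Ramsey (2016) cluster observed variables using tetrads. Huang et al. (2022), Dong et al. (2024) and Ng et al. (2024) treat more general latent structures, with guarantees in the large-sample limit. Recent finite-sample results concern other settings, such as multiple environments (Lee et al., 2026) and latent confounders (Yu and Honorio, 2026). We know of no published sample complexity lower bound for LFCMs.

**The geometry of faithfulness.** Robins et al. (2003) showed that near violations of faithfulness prevent uniform consistency. The work closest to ours in spirit is that of Uhler et al. (2013) and Lin et al. (2014). For fully observed DAGs, they study the volume of tubes around hypersurfaces on which a partial correlation vanishes. We borrow this viewpoint. Our tubes surround intersections of two models, so they constrain every estimator, and their codimension can exceed one.

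**Sample complexity of Gaussian graphical models.** Logarithmically many samples suffice for sparse undirected models (Misra et al., 2020) and for sparse DAGs with equal noise variances (Gao et al., 2022; Daskalakis et al., 2025), given lower bounds on edge strengths. Like Misra et al., we use best subset regression to avoid bounds on the condition number. Our algorithm removes clusters from the bottom up, as Squires et al. do. Ghoshal and Honorio (2018) similarly use the precision matrix to remove sinks from fully observed DAGs.

## 2. Problem Setup

Let $\mathcal G$ be a DAG on observed nodes $[p]$ and unlabeled latent nodes $L_1,\dots,L_K$, which we index in topological order. Write $C_k$ for the children of $L_k$ (its *cluster*), $P_k$ for its parents, and $F_k=C_k\cup P_k$ for its *family*.

**Definition 1.** $\mathcal G$ is an *$(m,r)$-LFCM* if:

- (a) every edge joins an observed node and a latent node;
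- (b) the clusters partition $[p]$;
- (c) $|C_k|\ge m$ for all $k$;
- (d) each set $C_h\cap P_k$ is empty or has at least $r$ elements.

The models of Squires et al. are the $(3,2)$-LFCMs. The structural assignments are
$$L_k=\sum_{i\in P_k}b_{ki}X_i+N'_k,\qquad X_i=a_iL_k+\sqrt{d_i}\,N_i\quad(i\in C_k),$$
with independent standard normal noises. The unit noise variance of $L_k$ only fixes its scale. Let $\Sigma$ be the covariance matrix of $X$.

We draw the parameters $\theta=(a,b,d)$ independently. Edge weights are uniform on $[-\Lambda,-1/\Lambda]\cup[1/\Lambda,\Lambda]$, and the variances $d_i$ are uniform on $[1/\Lambda,\Lambda]$. We then observe $n$ independent samples of $X$. Define
$$\mathrm{err}(p,n)=\inf_{\hat{\mathcal G}}\max_{\mathcal G}\ \mathbb P(\hat{\mathcal G}\ne\mathcal G).$$
The maximum is over $(m,r)$-LFCMs in which every node has at most $\Delta$ neighbors. The probability is over both parameters and samples, and the estimator may know $m,r,\Delta,\Lambda$. Let $n^*(p)$ be the least $n$ with $\mathrm{err}(p,n)\le1/2$.

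Throughout, we assume
$$m\ge3,\qquad 2\le r\le m,\qquad \Delta\ge2m,\qquad \Lambda\ge m,\qquad p\ge4m. \tag{1}$$
We put $M=\Delta\Lambda$ and
$$\kappa=\min\Big\{m-1,\ r,\ \binom r2\Big\}.$$
The letter $C$ without a subscript denotes an absolute constant, which may change between occurrences.

**Theorem 1.** *Under (1), the following hold for all $n\ge1$.*

- *(a) $\mathrm{err}(p,n)\ge1-\exp\big(-M^{-Cm}\,p\,n^{-\kappa/2}\big)$.*
- *(b) $\mathrm{err}(p,n)\le p\,\big(M^C\log(pn)/n\big)^{\kappa/2}$.*
- *(c) If $\kappa<m-1$, then $\mathrm{err}(p,n)=O(p\,n^{-\kappa/2})$, with a constant depending only on $\Delta$ and $\Lambda$.*

Solving these inequalities for $n$ gives the following.

**Corollary 1.** *Assume (1).*

- *(a) For fixed $m,r,\Delta,\Lambda$, we have $n^*(p)=\Omega(p^{2/\kappa})$ and $n^*(p)=O(p^{2/\kappa}\log p)$. The logarithm can be dropped if $\kappa<m-1$. In particular, $n^*(p)=o(p)$ if and only if $m\ge4$ and $r\ge3$.*
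- *(b) Let $m=r$ vary with $p$, with $\Delta$ and $\Lambda$ at most polylogarithmic in $p$. Then $n^*(p)$ is at most polylogarithmic if and only if $m=\Omega(\log p/\log\log p)$.*

## 3. Coincident models and lower bounds

In this section, we construct two pairs of graphs whose models intersect. The exponent $\kappa$ is the smaller of the two resulting codimensions.

We first choose coordinates for a graph with two clusters $U$ and $Z$, in which $T\subseteq U$ is the parent set of $L_2$. Let $\sigma^2=\mathrm{Var}(L_2)$, and set
$$\beta=\mathrm{Cov}(X_T,L_2/\sigma)=\Sigma_Tb/\sigma,\qquad z=\sigma a_Z,\qquad v_i=\mathrm{Var}(X_i).$$
The tuple $(a_U,\beta,z,v)$ determines $\Sigma_T$, whose off-diagonal entries are $a_ia_j$. It then determines the parameters:
$$\sigma=(1-\beta^\top\Sigma_T^{-1}\beta)^{-1/2},\qquad b=\sigma\Sigma_T^{-1}\beta,\qquad a_Z=z/\sigma, \tag{2}$$
with $d_i=v_i-a_i^2$ on $U$ and $d_i=v_i-z_i^2$ on $Z$.

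**Exchange.** Take disjoint sets $Y,Z,T$ of sizes $m,m,r$. Define
$$\mathcal G_0:\ L_1\to Y\cup T,\quad T\to L_2\to Z,\qquad\qquad \mathcal G_1:\ L_1\to Z\cup T,\quad T\to L_2\to Y.$$
We use common coordinates $\phi=(y,z,\alpha,\beta,v)$. The tuple above is $((y,\alpha),\beta,z,v)$ for $\mathcal G_0$ and $((z,\beta),\alpha,y,v)$ for $\mathcal G_1$. Both graphs give the same $\Sigma_Y$ and $\Sigma_Z$, and both give
$$\Sigma_{Y,T}=y\alpha^\top,\qquad\Sigma_{Z,T}=z\beta^\top,\qquad\Sigma_{Y,Z}=(\alpha^\top\Sigma_T^{-1}\beta)\,yz^\top.$$
The off-diagonal entries of $\Sigma_T$ are $\alpha_i\alpha_j$ in $\mathcal G_0$ and $\beta_i\beta_j$ in $\mathcal G_1$. Hence the distributions agree when $\beta=\alpha$, which has codimension $r$. For $r=2$, they agree on the whole hypersurface $\beta_2=\alpha_1\alpha_2/\beta_1$.

**Reversal.** Take disjoint sets $Y,Z$ of size $m$. Define
$$\mathcal G_0:\ L_1\to Y\to L_2\to Z,\qquad\qquad\mathcal G_1:\ L_1\to Z\to L_2\to Y.$$
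We use coordinates $\phi=(y,z,\rho,e,v)$ with $\rho\in\mathbb R$ and $e\in\mathbb R^{m-1}$. The tuple is $(y,\rho y+(e,0),z,v)$ for $\mathcal G_0$ and $(z,\rho z+(e,0),y,v)$ for $\mathcal G_1$. Again $\Sigma_Y$ and $\Sigma_Z$ are common to both graphs. When $e=0$, both give $\Sigma_{Y,Z}=\rho\,yz^\top$. Hence the distributions agree on a set of codimension $m-1$.

One of these pairs has codimension $\kappa$. Its parameters fall within distance $n^{-1/2}$ of a coincidence with probability at least of order $n^{-\kappa/2}$, and a graph can contain $\Omega(p/m)$ independent copies. Appendix A turns this into a proof of Theorem 1(a).

The exchange also bears on the assumptions of Squires et al. Their Assumptions 1 and 2 require some nonzero tetrad $\Sigma_{iu}\Sigma_{jw}-\Sigma_{iw}\Sigma_{ju}$ for each pair $i,j$, unless $i$ and $j$ are childless nodes of one cluster. Their Assumption 3 requires each parent of $L_k$ to have nonzero partial correlation with a child of $L_k$. As in their algorithm, we take the conditioning set to be the other nodes of the earlier clusters.

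**Proposition 1.** *There are two Gaussian $(3,2)$-LFCMs on eight observed nodes that have different clusters, have the same distribution, and both satisfy Assumptions 1–3 of Squires et al.*

*Proof.* In the exchange with $m=3$ and $r=2$, take $\alpha=(1,2)$, $\beta=(2,1)$ and $y=z=\mathbf 1$. Let $v_i=5$ on $T$ and $v_i=2$ elsewhere. Then $\alpha_1\alpha_2=\beta_1\beta_2$, and
$$\Sigma_T^{-1}\beta=(8,1)/21,\qquad\beta^\top\Sigma_T^{-1}\beta=17/21,\qquad\alpha^\top\Sigma_T^{-1}\beta=10/21.$$
Thus (2) gives nonzero weights and positive variances for $\mathcal G_0$, and by symmetry for $\mathcal G_1$.

Let $i,j$ be distinct nodes, not both in $Y$ and not both in $Z$. Choose $u\in Y$ and $w\in Z$ outside $\{i,j\}$. The row $(\Sigma_{iu},\Sigma_{iw})$ equals $(1,10/21)$ for $i\in Y$, equals $(10/21,1)$ for $i\in Z$, and equals $(1,2)$ or $(2,1)$ for the two nodes of $T$. No two of these four vectors are proportional, which gives Assumptions 1 and 2.

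In either model, regressing a node $w$ of the second cluster on the first cluster gives the coefficient $a_wb_i\ne0$ at each $i\in T$. This gives Assumption 3. ∎

No estimator is consistent for both models, so Theorem 2 of Squires et al. needs a further hypothesis. The exchange has measure zero and does not contradict generic identifiability.

**Remark 1.** For $i,j\in T$ in the exchange, every column of $\Sigma_{\{i,j\},\cdot}$ outside $\{i,j\}$ is a multiple of $(\alpha_i,\alpha_j)$ or of $(\beta_i,\beta_j)$. All tetrads of this pair are therefore multiples of $\alpha_i\beta_j-\alpha_j\beta_i$. They are simultaneously smaller than $\lambda$ with probability $\Omega(\lambda)$ as $\lambda\to0$, for every fixed $m$ and $r$. Intersecting these near violations does not improve the exponent of $\lambda$.

## 4. Methods

We work with tetrads of precision matrices. For $S\subseteq[p]$, write $\Theta^S=(\Sigma_S)^{-1}$. For distinct $i,j\in S$, define
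$$t^S(i,j)=\max_{w,z\in S\setminus\{i,j\}}\big|\Theta^S_{iw}\Theta^S_{jz}-\Theta^S_{iz}\Theta^S_{jw}\big|.$$
For $A\subseteq S$, let $t^S(A)$ be the maximum of $t^S(i,j)$ over pairs in $A$. We pad vectors and matrices with zeros as needed.

A set $R$ is *ancestral* if it is a union of clusters and contains $P_k$ whenever it contains $C_k$. Relative to $R$, we ignore latent nodes whose clusters lie outside $R$. A *leaf* is then an observed node without children, and a *sink* is a cluster consisting of leaves.

Let $D=\mathrm{diag}(d)$ and $\mu=M^{-4}$. Let $u_k$ have entries $a_i/d_i$ on $C_k$, and define
$$s_k=\sum_{i\in C_k}a_i^2/d_i,\qquad f_k=\frac{u_k+b_k}{\sqrt{1+s_k}},\qquad H_k=b_kb_k^\top-f_kf_k^\top.$$

**Lemma 1.** *For ancestral $R$ and every $k$,*
$$\Theta^R=D_R^{-1}+\sum_{h:\,C_h\subseteq R}H_h,\qquad\Theta^{F_k}=\Theta^{P_k}+D_{C_k}^{-1}+H_k.$$
*The vector $f_k$ has support $F_k$, and its entries there have magnitudes in $[\mu,1/\mu]$. Also, $\|\Theta^S\|\le1/\mu$ for all $S$.*

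*Proof.* Given the earlier clusters, or given only $X_{P_k}$, the vector $X_{C_k}$ has mean $a_{C_k}b_k^\top X$ and precision matrix $D_{C_k}^{-1}-u_ku_k^\top/(1+s_k)$. The quadratic form in its conditional density expands to $x^\top(D_{C_k}^{-1}+H_k)x$. This gives both formulas.

The nonzero entries of $f_k$ have magnitudes between $\Lambda^{-2}(1+\Delta\Lambda^3)^{-1/2}$ and $\Lambda^2$. The absolute row sums of $\Sigma^{-1}$ are at most $\Lambda+\Delta^2(\Lambda^2+\Lambda^4)\le M^4$. Thus $\Sigma\succeq\mu I$, and the same holds for its principal submatrices. ∎

In particular, a leaf $j\in C_k$ satisfies
$$\Theta^R_{jw}=-f_{kj}f_{kw}\qquad(w\ne j). \tag{3}$$
Its row reveals $F_k$, and $t^R(i,j)=0$ for two leaves of one cluster. Likewise $t^{F_k}(C_k)=0$, whether or not $C_k$ is a sink.

The next proposition bounds the probability that other nodes imitate these patterns. Let $g_k$ be the second smallest of the numbers $\min_{j\in C_k}t^{F_k}(i,j)$, as $i$ ranges over $P_k$. Put $g_k=\infty$ if $P_k=\emptyset$.

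**Proposition 2.** *Fix an ancestral set $R$ and $\varepsilon>0$.*

- *(a) If $i,j$ are leaves of different clusters, then $t^R(i,j)\ge\mu^4$.*
- *(b) Let $i$ be a non-leaf and $j\in C_k$ a leaf. Then $\mathbb P(t^R(i,j)\le\varepsilon)\le(M^C\varepsilon)^{m-1}$. Moreover, $t^R(i,j)\ge\mu^4$ unless $F_k$ meets the cluster of a child of $i$.*
- *(c) Let $A$ consist of $m$ non-leaves. Then $\mathbb P(t^R(A)\le\varepsilon)\le(M^C\varepsilon)^{m-1}$. Moreover, $t^R(A)\ge\mu^4$ unless $A\subseteq P_l$ for some $l$.*
- *(d) Conditionally on all parameters except $b_k$, the probability that $g_k\le\varepsilon$ is at most $M^C\varepsilon$ if $|P_k|=2$, and at most $(M^C\varepsilon)^{|P_k|}$ if $|P_k|\ge3$. In particular, it is at most $(M^C\varepsilon)^\kappa$.*

The proof is in Appendix B. The exponents $m-1$, $r$ and $1$ that arise here are exactly the codimensions found in Section 3.

Our algorithm uses estimates $\hat\Theta^S$ and a threshold $\tau$, both specified in Section 4.1. Let $\hat t^S$ be computed from $\hat\Theta^S$, and let $\hat N^S(j)=\{j\}\cup\{w\in S:|\hat\Theta^S_{jw}|\ge\mu^2/2\}$.

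> **Algorithm 1 (RemoveSinks).** Set $R=[p]$. While $R\ne\emptyset$, scan the $m$-subsets $A$ of $R$ in lexicographic order.
>
> 1. Skip $A$ if $\hat t^R(A)>\tau$.
> 2. Set $j=\min A$, $\;Y=\{j\}\cup\{i\in R\setminus\{j\}:\hat t^R(i,j)\le\tau\}$ and $F=\hat N^R(j)$.
> 3. Accept $Y$ if at most one $i\in F\setminus Y$ has $\hat t^F(i,j)\le\tau$.
>
> At the first acceptance, output a latent node with children $Y$ and parents $F\setminus Y$, delete $Y$ from $R$, and restart the scan. If a scan accepts nothing, report failure.

Steps 1 and 2 find the leaves of a cluster and its family. Step 3 checks that no member of the cluster has been left out. In Appendix C, we show that Algorithm 1 satisfies the bound of Theorem 1(b).

The logarithm in that bound comes from using one threshold throughout the graph. When $\kappa<m-1$, and hence $r<m$, we avoid it by comparing the two sides of a possible exchange directly. We add the following step.

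> **Step 4.** Suppose that Step 3 does not accept $Y$ and that $T=F\setminus Y$ has exactly $r$ nodes. Find the first $m$-set $A'$ with $T\subseteq A'\subseteq R\setminus Y$ and $\hat t^{R\setminus Y}(A')\le\tau$. If it exists, set $j'=\min(A'\setminus T)$ and $F'=\hat N^{R\setminus Y}(j')$. Accept $Y$ if $T\subseteq F'$ and
> $$\max_{i\in T}\hat t^{F'}(i,j')<\max_{i\in T}\hat t^F(i,j). \tag{4}$$

Appendix D shows that this version satisfies Theorem 1(c).

### 4.1 Implementation Details

Let $\hat\Sigma$ be the empirical second-moment matrix. To estimate row $i$ of $\Theta^S$, minimize $x^\top\hat\Sigma x$ over vectors supported on $S$ with $x_i=1$ and at most $\Delta^2$ other nonzero entries. If $\hat x$ is a minimizer, the estimated row is $\hat x/(\hat x^\top\hat\Sigma\hat x)$. Given $\hat\Sigma$, both versions of the algorithm use $p^{O(\Delta^2)}$ arithmetic operations.

Call $S$ *sparse* if every row of $\Theta^S$ has at most $\Delta^2$ nonzero off-diagonal entries. Ancestral sets are sparse by Lemma 1, and families are sparse because $|F_k|\le\Delta$.

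**Lemma 2.** *Let $\tau=M^C\sqrt{\log(pn)/n}$ with $C$ sufficiently large, and suppose $\tau<\mu^4/2$. For every parameter value, there is an event $\mathcal E$ of probability at least $1-n^{-m}$ on which all entries of $\hat\Theta^S$ and all statistics $\hat t^S$, for all sparse $S$, have error at most $\tau$.*

*Proof.* The singular values of an $n\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Put
$$\zeta_B=\|\Sigma_B^{-1/2}\hat\Sigma_B\Sigma_B^{-1/2}-I\|.$$
By a union bound, with probability at least $1-n^{-m}$ we have $\zeta_B\le\eta:=C\Delta\sqrt{\log(pn)/n}$ for all $|B|\le2\Delta^2+1$. Call this event $\mathcal E$. The hypothesis on $\tau$ ensures $\eta\le1/2$.

For sparse $S$, the vector $x^*=\Theta^S_{\cdot i}/\Theta^S_{ii}$ is feasible. Write $\delta=\hat x-x^*$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. Then $\delta^\top\Sigma x^*=0$ and $\|x^*\|_\Sigma^2=1/\Theta^S_{ii}$. Optimality of $\hat x$ gives
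$$(1-\eta)\|\delta\|_\Sigma^2\le\delta^\top\hat\Sigma\delta\le-2\delta^\top(\hat\Sigma-\Sigma)x^*\le2\eta\|\delta\|_\Sigma\|x^*\|_\Sigma.$$
Hence $\|\delta\|_\Sigma\le4\eta\|x^*\|_\Sigma$ and $1/(\hat x^\top\hat\Sigma\hat x)=(1+O(\eta))\Theta^S_{ii}$. Since $\Sigma\succeq\mu I$, the estimated row has error $O(\eta/\mu)$. Each tetrad therefore has error $O(\eta/\mu^2)$. ∎

## 5. Discussion

For random Gaussian LFCMs of bounded degree, the triple-child and double-parent assumptions permit recovery only at a quadratic cost in samples. Larger clusters alone do not change this exponent. Raising both numbers by one reduces the cost to $O(p^{2/3}\log p)$, but no fixed amount of redundancy makes it polylogarithmic.

**Limitations.** A factor $\log p$ remains between our bounds when $\kappa=m-1$. Our rates concern the hardest graph in each class, and particular graphs may be easier. The lower bound uses Gaussian noise with unknown variances, so it does not apply when the variances are known or higher moments carry information. Finally, our algorithm is designed for sample efficiency, and its running time is polynomial only for fixed $\Delta$.

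## Appendix A. Proof of Theorem 1(a)

We use the standard testing arguments of Le Cam and Assouad (see Tsybakov, 2009). Choose a pair from Section 3 with codimension $\kappa$. Its coordinate space has dimension at most $7m$.

**A common region of parameters.** Let $\phi^*$ have $y=z=\mathbf 1$ and $v=2\cdot\mathbf 1$. For the exchange, let $\alpha=\beta=\mathbf 1$. For the reversal, let $\rho=1$ and $e=0$. This point lies on the coincidence set.

Let $q\in\{r,m\}$ be the number of parents of $L_2$. At $\phi^*$, equation (2) gives $\sigma=\sqrt{q+1}$ in both graphs. All noise variances equal $1$, and all weights equal $1$ or $(q+1)^{-1/2}$. Since $\Lambda\ge m\ge3$, these values lie inside the support of the prior, at distance at least $1/(3\sqrt{m+1})$ from its boundary.

The maps $\phi\mapsto\theta$, $\theta\mapsto\phi$ and $\phi\mapsto\Sigma$ each consist of a bounded number of matrix operations and scalar square roots. At $\phi^*$, all intermediate quantities have norm at most $M^C$. Every radicand, every divisor and every eigenvalue of an inverted matrix is at least $1/(m+1)$.

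Hence there is a cube $Q$ centered at $\phi^*$, of radius $\delta=M^{-C}$, on which the parameters stay in the support and all these maps have derivatives bounded by $M^C$. Hadamard's inequality bounds the Jacobian of $\theta\mapsto\phi$ by $M^{Cm}$. Under either graph, the prior density of $\phi$ is therefore at least $M^{-Cm}$ on $Q$.

**One copy.** The coincidence set expresses $\kappa$ coordinates as a function of the others. For $\varepsilon\le\delta/10$, let $W$ be the set where the other coordinates are within $\delta/10$ of $\phi^*$ and these $\kappa$ coordinates are within $\varepsilon$ of that function. Then $W\subseteq Q$ and $\mathrm{vol}(W)\ge M^{-Cm}\varepsilon^\kappa$. On $W$, the two covariance matrices satisfy $\|\Sigma_0(\phi)-\Sigma_1(\phi)\|_F\le M^C\varepsilon$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2}$. The Kullback–Leibler divergence between the laws of $n$ samples is $\frac n2\sum_i(\lambda_i-\log(1+\lambda_i))$. This is at most $n\sum_i\lambda_i^2$ when all $|\lambda_i|\le1/2$. Since $\Sigma_1\succeq\mu I$, we can choose $\varepsilon=M^{-C}n^{-1/2}$ so that the divergence is at most $1/2$ on $W$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

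Let $\pi_{j,\phi}$ be the density of the samples under $(\mathcal G_j,\phi)$, and let $\pi_j$ be its average over the prior. Then
$$\omega:=\int\min(\pi_0,\pi_1)\ \ge\ M^{-Cm}\int_W\Big(\int\min(\pi_{0,\phi},\pi_{1,\phi})\Big)d\phi\ \ge\ M^{-Cm}n^{-\kappa/2}.$$

**Many copies.** Take $J=\lfloor p/(4m)\rfloor\ge p/(8m)$ disjoint blocks of nodes. On each block, choose $\mathcal G_0$ or $\mathcal G_1$ by an independent fair coin. At least $m$ nodes remain, and we divide them into isolated clusters with sizes in $[m,2m-1]$. Every resulting graph is an $(m,r)$-LFCM of degree at most $2m$.

The blocks are independent, so the best probability of guessing all the coins is
$$\Big(\tfrac12\int\max(\pi_0,\pi_1)\Big)^J=(1-\omega/2)^J\le e^{-J\omega/2}.$$
The maximum error over graphs is at least the average error, which proves the claim. ∎

## Appendix B. Proof of Proposition 2

We may assume $\varepsilon<\mu^4$ and $M^C\varepsilon\le1$, since otherwise the probability bounds are trivial. Write $O^*(\varepsilon)$ for a quantity of magnitude at most $M^C\varepsilon$. Every edge weight has density at most $1$.

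In (a)–(c), write $\Theta=\Theta^R$. If a non-leaf $i$ has no child later than $L_l$, then
$$\Theta_{iz}=-f_{li}f_{lz}\qquad(z\in C_l). \tag{5}$$
Indeed, $z$ belongs to no family earlier than $F_l$, and $i$ belongs to no later one. The entry (5) has magnitude at least $\mu^2$ if $i\in P_l$, and is zero otherwise.

**(a)** Let $i\in C_h$ and $j\in C_k$ with $h<k$. Choose $w\in C_h\setminus\{i\}$ and $z\in C_k\setminus\{j\}$. By (3), $\Theta_{iz}=0$ and $|\Theta_{iw}\Theta_{jz}|\ge\mu^4$.

**(b)** Let $i\in C_h$, let $L_l$ be its last child, and fix $z\in C_l\setminus\{j\}$. Suppose first that $z\notin F_k$. Then $\Theta_{jz}=0$, and any $w\in C_k\setminus\{i,j\}$ gives $t^R(i,j)\ge|\Theta_{iz}\Theta_{jw}|\ge\mu^4$.

Now suppose $z\in F_k$. Then $k\ge l>h$ and $|\Theta_{jz}|\ge\mu^2$. If $t^R(i,j)\le\varepsilon$, then
$$\Theta_{iw}=\Theta_{iz}\Theta_{jw}/\Theta_{jz}+O^*(\varepsilon)\qquad(w\in C_h\setminus\{i\}).$$
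Condition on all parameters except $a_{C_h}$. By (3) and (5), the quotient on the right is fixed. By Lemma 1, the left side is $-f_{hi}f_{hw}$ plus a fixed number.

Let $x$ be the restriction of $f_h$ to $C_h$, and put $q=|C_h|$. Given $x_i$, each other coordinate of $x$ is confined to an interval of length $O^*(\varepsilon)$. Thus $x$ lies in a fixed set of volume at most $(2/\mu)(M^C\varepsilon)^{q-1}$.

The map $a_{C_h}\mapsto x$ has inverse
$$a_{C_h}=\frac{D_{C_h}x}{\sqrt{1-x^\top D_{C_h}x}},$$
whose Jacobian is $\det(D_{C_h})(1+s_h)^{q/2+1}\le M^{Cq}$. The probability is therefore at most $(M^C\varepsilon)^{q-1}\le(M^C\varepsilon)^{m-1}$.

**(c)** Let $L_l$ be the last latent node with a parent in $A$, and fix $z\in C_l$. Equation (5) applies to every node of $A$.

Suppose there are $i\in A\cap P_l$ and $j\in A\setminus P_l$. Choose $w\ne i$ in the cluster of the last child of $j$. Then $\Theta_{jz}=0$ and $|\Theta_{iz}\Theta_{jw}|\ge\mu^4$, so $t^R(A)\ge\mu^4$.

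It remains to treat $A\subseteq P_l$. The matrix $\Theta'=\Theta-H_l$ does not depend on $b_l$. For $i\in A$ and $w\notin C_l$, we have $\Theta_{iw}=\Theta'_{iw}+b_{li}b_{lw}s_l/(1+s_l)$. Hence, for distinct $i,j\in A$ and $w\notin C_l\cup\{i,j\}$,
$$\Theta_{iw}\Theta_{jz}-\Theta_{iz}\Theta_{jw}=-\frac{f_{lz}}{\sqrt{1+s_l}}\big(b_{lj}\Theta'_{iw}-b_{li}\Theta'_{jw}\big). \tag{6}$$

Fix any $i\in A$. We claim there are two nodes $w\notin C_l\cup\{i\}$, chosen without reference to the parameters, with $|\Theta'_{iw}|\ge\mu^2$.

- If $i$ has children other than $L_l$, take two nodes in the cluster of the last of them. The argument for (5) applies to $\Theta'$.
- Otherwise, take two other nodes of the cluster $C_h$ containing $i$. For these, $\Theta'_{iw}=-f_{hi}f_{hw}$.

For each $j\in A\setminus\{i\}$, use one of these nodes $w\ne j$ in (6). If $t^R(A)\le\varepsilon$, then
$$b_{lj}=b_{li}\Theta'_{jw}/\Theta'_{iw}+O^*(\varepsilon).$$
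Conditionally on all other parameters, this confines $m-1$ independent weights to fixed intervals of length $O^*(\varepsilon)$.

**(d)** Take distinct $i,w\in P_k$ and distinct $j,z\in C_k$. By Lemma 1, the tetrad of $\Theta^{F_k}$ with rows $i,j$ and columns $w,z$ equals
$$-f_{kj}f_{kz}\big(\Theta^{P_k}_{iw}+b_{ki}b_{kw}\big).$$
The matrix $\Theta^{P_k}$ does not depend on $b_k$. If $g_k\le\varepsilon$, there are two parents $i,i'$ for which every product $b_{ki}b_{kw}$ ($w\ne i$) and $b_{ki'}b_{kw}$ ($w\ne i'$) lies in a fixed interval of length $O^*(\varepsilon)$. There are at most $\Delta^2$ choices of this pair, so we fix one.

If $|P_k|=2$, this gives the bound $M^C\varepsilon$. Otherwise, choose a third parent $w$ and write
$$b_{ki}^2=\frac{(b_{ki}b_{ki'})(b_{ki}b_{kw})}{b_{ki'}b_{kw}}.$$
All weights have magnitudes in $[1/\Lambda,\Lambda]$, so $b_{ki}$ is confined to two intervals of length $O^*(\varepsilon)$. Given $b_{ki}$, every other entry of $b_k$ is confined to one such interval. This gives the bound $(M^C\varepsilon)^{|P_k|}$.

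Finally, $|P_k|\ge r\ge\kappa$, and $|P_k|=2$ forces $r=2$ and $\kappa=1$. This gives the last assertion. ∎

## Appendix C. Proof of Theorem 1(b)

We may assume that $\tau\le M^{-C}$ for a large constant $C$, since otherwise the bound is trivial.

Starting from $[p]$, repeatedly delete the sink that contains the smallest index among all sinks. This defines a sequence of ancestral sets that depends only on $\mathcal G$. Call the parameters *good* if every $g_k>2\tau$, and no event in Proposition 2(b) or (c) occurs with $\varepsilon=2\tau$ for any $R$ in this sequence.

**Good parameters are likely.** Only $p\Delta^4$ pairs can contribute to (b), and only $p\Delta^m$ sets can contribute to (c). Row $i$ of $\Theta^R$, and whether $i$ is a leaf, change only when the cluster of a child of $i$ is deleted. This happens at most $\Delta$ times. Each pair therefore gives at most $2\Delta+1$ distinct events along the sequence, and each set gives at most $m\Delta+1$. By Proposition 2, the parameters fail to be good with probability at most
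$$p(M^C\tau)^{m-1}+p(M^C\tau)^\kappa\le p(M^C\tau)^\kappa.$$

**The algorithm is correct.** Assume that the parameters are good, that $\mathcal E$ holds, and that $R$ belongs to the sequence. A statistic equal to zero is estimated as at most $\tau$. A statistic exceeding $2\tau$ is estimated as more than $\tau$.

By (3) and Proposition 2(a)–(c), a set $A$ passes Step 1 exactly when it consists of leaves of a single cluster $C_k$. Step 2 then returns the set $Y$ of all leaves of $C_k$, and $F=F_k$.

If $C_k$ is not a sink, it has at least two non-leaves by Definition 1(d). They lie in $F\setminus Y$, and $t^{F_k}(C_k)=0$, so Step 3 does not accept. If $C_k$ is a sink, then $Y=C_k$ and $F\setminus Y=P_k$, and Step 3 accepts because $g_k>2\tau$.

The algorithm thus follows the sequence and outputs $\mathcal G$. Adding $\mathbb P(\mathcal E^c)\le n^{-m}$ proves the bound. ∎

## Appendix D. Proof of Theorem 1(c)

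In this appendix, implied constants may depend on $\Delta$ and $\Lambda$. We may assume that $pn^{-\kappa/2}\le1$ and that $n$ is large. Then $\tau=O(\sqrt{\log n/n})$, so $\tau^{\kappa+1}=O(n^{-\kappa/2})$.

Call $k$ *tight* if $g_k\le2\tau$. Let $\xi_k$ be the largest error of $\hat t^{F_k}(i,j)$ over pairs in $F_k$. We work on $\mathcal E$ and exclude four kinds of events, each of total probability $O(pn^{-\kappa/2})$.

**(E1)** We exclude the events of Proposition 2(b) and (c), with $\varepsilon=2\tau$, for *all* ancestral $R$. Each row has at most $2^\Delta$ versions as $R$ varies. So there are $O(p)$ distinct nonempty events, each of probability $O(\tau^{m-1})=O(\tau^{\kappa+1})$.

We also exclude one variant. Suppose that $P_h=\emptyset$ and that, in $R$, the cluster $C_h$ has leaves $Y$ and a set $T$ of exactly $r$ non-leaves. Then $R\setminus Y$ follows a model of the same form, with $C_h$ replaced by $T$. Lemma 1 applies to this model, and $R\setminus Y$ is sparse. For an $m$-set $A'\supseteq T$ of non-leaves, the proof of Proposition 2(c) applies unchanged if we choose its fixed node $i$ in $A'\setminus T$. We exclude the $O(p)$ nonempty events $t^{R\setminus Y}(A')\le2\tau$ that arise in this way.

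**(E2)** We exclude the existence of a tight $k$ with $|P_k|>r$. By Proposition 2(d), each $k$ contributes $O(\tau^{r+1})=O(\tau^{\kappa+1})$.

**(E3)** We exclude the existence of two tight indices $k<k'$ whose latent nodes have parents in a common cluster. There are $O(p)$ such pairs of indices. Since $g_k$ does not depend on $b_{k'}$, Proposition 2(d) shows that each pair contributes $O(\tau^{2\kappa})=O(\tau^{\kappa+1})$.

**(E4)** We exclude the existence of $h,k$ with $C_h\cap P_k\ne\emptyset$ and $g_k\le\xi_h+\xi_k$. Since $|F_h|\le\Delta$, our estimate $\hat\Theta^{F_h}$ is simply $(\hat\Sigma_{F_h})^{-1}$. Hence $\xi_h\le c\,\zeta_{F_h}$ on $\mathcal E$, for some $c=O(1)$.

The conditional law of $\zeta_{F_h}$ given $\theta$ does not depend on $\theta$. So $\zeta_{F_h}$ is independent of $g_k$. Proposition 2(d) and the singular value bound in the proof of Lemma 2 give
$$\mathbb P(g_k\le2c\,\zeta_{F_h})=O(\mathbb E\,\zeta_{F_h}^\kappa)=O(n^{-\kappa/2}).$$
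The same holds for $\zeta_{F_k}$, and there are $O(p)$ pairs $h,k$.

Assume from now on that none of (E1)–(E4) occurs, and let $R$ be nonempty and ancestral.

**Every accepted set is a sink with its correct parents.** By (E1), Steps 1 and 2 return the leaves $Y$ of some cluster $C_h$, together with $F=F_h$. If $C_h$ is a sink, acceptance is correct.

Otherwise Step 3 does not accept, as in Appendix C. The set $T=F\setminus Y$ consists of $P_h$ and at least $r$ non-leaves of $C_h$. So Step 4 applies only if $P_h=\emptyset$ and there are exactly $r$ non-leaves.

Suppose that Step 4 finds a set $A'$. By the variant in (E1), $A'$ contains a leaf, which must lie outside $C_h$. Rows indexed outside $C_h$ are the same in $\Theta^R$ and $\Theta^{R\setminus Y}$. So (E1) shows that $j'$ is also a leaf, of some cluster $C_k\ne C_h$, and hence $F'=F_k$. If $T\subseteq F'$, then $T\subseteq P_k$. Since $|T|\ge2$, the left side of (4) is at least $g_k-\xi_k$. The right side is at most $\xi_h$, since $t^{F_h}(C_h)=0$. By (E4), $Y$ is not accepted.

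**Some set is accepted.** If some sink has an index that is not tight, Step 3 accepts it when it is scanned. Suppose instead that all sinks have tight indices. Then they all have parents, so some cluster in $R$ is not a sink. Let $C_h$ be the last such cluster.

Every cluster of $R$ whose latent node has a parent in $C_h$ is a sink. By (E3), there is exactly one, say $C_k$. By (E2) and Definition 1(d), the set $T=P_k$ has $r$ nodes and lies in $C_h$.

In the ancestral set $R\setminus C_k$, the cluster $C_h$ is a sink. If Step 4 is run for $Y=C_k$, it therefore finds a set $A'$. By (E1), $A'\subseteq C_h$, so $F'=F_h\supseteq T$. Now the left side of (4) is at most $\xi_h$, and the right side is at least $g_k-\xi_k$. By (E4), $C_k$ is accepted.

Each round thus removes a sink and leaves an ancestral set. By induction, the algorithm outputs $\mathcal G$. ∎
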